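# K-step Replica Symmetry Breaking under Arbitrarily Small Model Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** K-step vector approximate survey propagation (KVASP) rests on a K-step replica symmetry breaking (KRSB) ansatz for the postulated posterior of a generalized linear model. Its authors asked how much model mismatch breaks replica symmetry, and how many steps are then needed. We answer these questions for small likelihood mismatch. Our models have an i.i.d. Gaussian measurement matrix, a standard Gaussian prior, and a smooth, uniformly positive, non-even channel with finitely many outputs. Suppose that the potential of the *matched* model has exactly $n+1$ global maximizers, all positive and nondegenerate. We prove that every sufficiently small mismatch produces at most $n$ steps. Conversely, for every $K\le n$, there is an arbitrarily small mismatch for which the K-step formula gives the exact limiting free energy and the formulas with fewer steps do not. Every $n$ is realized by a one-bit channel when the measurement ratio is large enough. Hence every finite order is necessary in some model, and no bound on the level of mismatch alone bounds the order.

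## I. Introduction

Consider a signal $\boldsymbol x_0\sim\mathsf N(\boldsymbol 0,\boldsymbol I_N)$ observed through a generalized linear model (GLM),

$$
\boldsymbol z_0=\boldsymbol H\boldsymbol x_0,\qquad p(\boldsymbol y|\boldsymbol z_0)=\prod_{a=1}^M p(y_a|z_{0,a}).
$$

The entries of $\boldsymbol H$ are i.i.d. $\mathsf N(0,1/N)$, and $M/N\to\alpha\in(0,\infty)$. The estimator knows the prior but uses a likelihood $q$ in place of $p$. Its postulated posterior estimate is the mean of the distribution normalized by

$$
Z(\boldsymbol y)=\int \mathsf N(d\boldsymbol x;\boldsymbol 0,\boldsymbol I_N)\prod_{a=1}^M q\big(y_a|(\boldsymbol H\boldsymbol x)_a\big). \tag{1}
$$

A *channel* will mean a likelihood on a finite alphabet whose logarithm is bounded and has bounded $z$-derivatives of all orders. Both $p$ and $q$ are channels. The level of mismatch is

$$
d(p,q)\triangleq\sup_{y,z}\,\big|\log q(y|z)-\log p(y|z)\big| .
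$$

When $q=p$, the free energy is replica symmetric [6]. Mismatch can cause replica symmetry breaking (RSB), and several algorithms were designed with this in mind. Antenucci *et al.* [2] introduced approximate survey propagation, based on one step of breaking. It was carried over to GLMs in [3] and to correlated matrices in [4], whose fixed points match the one-step calculation of [5]. Chen, Zhang and Zhu [1] then allowed any number $K$ of steps. They left open which level of mismatch makes the extremum of the free energy break replica symmetry, and which $K$ is required.

The rigorous literature has not settled this. Barbier *et al.* [7] solved a log-concave mismatched regression model, which is replica symmetric. Parisi formulas are known for mismatched rank-one estimation [8], [9] and, recently, for perceptrons [10], [11]. Such a formula optimizes over all orders and does not by itself identify the one that occurs. The closest result to ours is due to Aronow and Lopatto [12], who constructed mixed Ising spin glasses with exactly $K$ steps for every $K$. They add interactions of very high degree one at a time. Their models have no signal and no notion of mismatch, and their Parisi functional is convex. No such convexity is available here. To our knowledge, no GLM had been proved to have a finite order $K\ge2$.

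We show that, for small mismatch, the order is governed by the number of coexisting phases of the matched model. If there are $n+1$ positive nondegenerate phases and the channel is not even, the orders that occur arbitrarily close to $q=p$ are exactly $0,1,\dots,n$ (Theorem 1). Every $n$ is possible (Theorem 2). For $n=1$, this gives a precise form to the link, familiar in physics, between first-order transitions in inference and one-step glass transitions [13].

Two arguments carry the proof. First, a complex-analytic argument shows that small changes of $q$ act independently on the weights of the different levels. Second, the true free energy is semiconvex in $q$, and this forces the Parisi functional to be locally strictly convex in those weights. The second argument develops Panchenko's proof that the Parisi formula is differentiable [14].

*Notation.* Boldface letters denote vectors and matrices. The centered Gaussian density of variance $v$ is $\varphi_v$, and $\mathsf T_v$ is convolution with it. This operator is injective on $L^1$ and on $L^\infty$. We write $p_y=p(y|\cdot)$ and $p_{y,t}=\mathsf T_{1-t}p_y$, and likewise for $q$. The process $W$ is a standard Brownian motion. For a function $f(t,z)$, primes denote $z$-derivatives. A function is semiconvex if adding a quadratic makes it convex.

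## II. The Free Energy and Its KRSB Hierarchy

### A. The Variational Formula

A *band* is a pair $\boldsymbol b=(\mu,\rho)$ with $\rho>\mu^2$. It describes the vectors with $\boldsymbol x^{\mathsf T}\boldsymbol x_0/N\approx\mu$ and $\|\boldsymbol x\|^2/N\approx\rho$. For a probability measure $\zeta$ on $[\mu^2,\rho]$, put

$$
m(t)\triangleq\zeta([\mu^2,t]),\qquad \lambda(t)\triangleq\int_t^\rho m(s)\,ds ,
$$

and let $f=f_y$ solve

$$
\partial_tf+\tfrac12\big(f''+m(t)f'^2\big)=0,\qquad f(\rho,z)=\log q(y|z). \tag{2}
$$

If $m$ is constant on $[s,t)$, then $f(s,\cdot)=m^{-1}\log\mathsf T_{t-s}e^{mf(t,\cdot)}$, read as $\mathsf T_{t-s}f(t,\cdot)$ when $m=0$. With $z_0\sim\mathsf N(0,1)$ and $y\sim p(\cdot|z_0)$, define

$$
\mathcal P(\boldsymbol b,\zeta)\triangleq\alpha\,\mathbb Ef_y(\mu^2,\mu z_0)+\frac12\Big[1-\rho+\log(\rho-\mu^2)+\int_{\mu^2}^{\rho}\Big(\frac1{\lambda(t)}-\frac1{\rho-t}\Big)dt\Big]. \tag{3}
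$$

When $\zeta$ has $K+1$ atoms, (3) is the usual K-step replica expression with the conjugate parameters eliminated. The values of $m$ between the atoms are the Parisi parameters. Our sign is opposite to that of [1]. Set

$$
\mathcal F(\boldsymbol b)\triangleq\min_\zeta\mathcal P(\boldsymbol b,\zeta),\qquad
\mathcal F\triangleq\max_{\boldsymbol b}\mathcal F(\boldsymbol b),\qquad
\mathcal F_K\triangleq\sup_{\boldsymbol b}\ \min_{|\operatorname{supp}\zeta|\le K+1}\mathcal P(\boldsymbol b,\zeta).
$$

Thus $\mathcal F_0\ge\mathcal F_1\ge\dots\ge\mathcal F$.

**Proposition 1.** *For all channels $p,q$ and all $\alpha>0$, $\lim_N N^{-1}\mathbb E\log Z(\boldsymbol y)=\mathcal F$.*

This is a version of the spherical perceptron formula [10] with potentials that vary randomly between rows. We use it as a tool, and prove it in Appendix A.

Call $(\boldsymbol b,\zeta)$ an *equilibrium* if $\boldsymbol b$ maximizes $\mathcal F(\cdot)$ and $\zeta$ minimizes $\mathcal P(\boldsymbol b,\cdot)$. The model has *order exactly $K$* if, at every equilibrium, $\zeta$ is supported on exactly $K+1$ points.

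After rescaling $[\mu^2,\rho]$ to $[0,1]$, the integral in (3) depends only on $\zeta$. It is nonnegative and, by Fatou's lemma, lower semicontinuous. The other terms are jointly continuous in $(\boldsymbol b,\zeta,q,\alpha)$, with the distance $d$ on channels. Also, $\mathcal F(\boldsymbol b)\to-\infty$ as $\boldsymbol b$ leaves compact sets of bands. Hence the minima and the maximum are attained, and $\mathcal F(\boldsymbol b)$ is continuous. When the parameters converge, limits of minimizers are minimizers and limits of equilibria are equilibria.

### B. Extremum Conditions

We use standard properties of (2), which follow from the maximum principle and Itô's formula (see, e.g., [15]). The derivatives of $f$ are bounded and depend continuously on $m\in L^1$ and on the smooth terminal datum. Moreover, $|f'|\le\|(\log q_y)'\|_\infty$. Let

$$
dX_t=m(t)f'(t,X_t)\,dt+dW_t,\qquad X_{\mu^2}=\mu z_0,
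$$

with noise independent of $(y,z_0)$. Along this process,

$$
df=\tfrac12mf'^2dt+f'\,dW,\qquad df'=f''\,dW. \tag{4}
$$

A variation $\delta m$ changes $\mathbb Ef_y(\mu^2,\mu z_0)$, to first order, by $\frac12\int\delta m(t)\,\mathbb Ef'(t,X_t)^2dt$. Define $G$ on $[\mu^2,\rho)$ by $G(\mu^2)=0$ and

$$
2G'(t)=\alpha\,\mathbb Ef'(t,X_t)^2-\int_{\mu^2}^t\frac{ds}{\lambda(s)^2}. \tag{5}
$$

By (4), $2G''(t)=\alpha\,\mathbb Ef''(t,X_t)^2-\lambda(t)^{-2}$.

**Lemma 1.** *The support of a minimizer of $\mathcal P(\boldsymbol b,\cdot)$ is a compact subset of $[\mu^2,\rho)$ and consists of global maximizers of its function $G$.*

*Proof.* Replace $m$ by $1$ on $[\rho-\eta,\rho]$, and put $\Delta=\int_{\rho-\eta}^\rho(1-m)$. The first term of (3) increases by at most $C\Delta$. The integral in (3) decreases by at least $\Delta\int_{\mu^2}^{\rho-\eta}(\rho-t)^{-2}dt$. Thus $\Delta=0$ for small $\eta$.

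Next, the first variation of (3) is $\int\delta m\,G'\,dt$. The derivative of $\mathcal P$ in the direction $\delta_t-\zeta$ is therefore

$$
\int G\,d\zeta-G(t). \tag{6}
$$

It is nonnegative for every $t<\rho$, which proves the claim. ∎

**Lemma 2.** *Let $q_{\boldsymbol\theta}$ be a family of channels that is affine in a finite-dimensional parameter $\boldsymbol\theta$. Then $\mathcal F(\boldsymbol b)$ is locally semiconvex in $(\boldsymbol b,\boldsymbol\theta)$. It is also semiconvex in $\theta$ if $\mu z_0$ in (3) is replaced by $\mu z_0+\theta\psi(y,z_0)$ with $\psi$ bounded. In either case, all differentiable functions that touch it from above at a given point have the same gradient there.*

*Proof.* Put $s=\sqrt{\rho-\mu^2}$. By Appendix A, up to a smooth term, $\mathcal F(\boldsymbol b)$ is the limit of

$$
\frac1N\,\mathbb E\log\int\exp\Big[\sum_a\log q\big(y_a\,|\,\mu z_{0,a}+s\,\boldsymbol g_a^{\mathsf T}\boldsymbol u\big)\Big]d\boldsymbol u. \tag{7}
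$$

Here $\boldsymbol u$ is uniform on a unit sphere, and the $\boldsymbol g_a$ are the rows of a standard Gaussian matrix $\boldsymbol G$. The same representation holds with the shift $\theta\psi$.

Locally, the Hessian of the exponent in $(\mu,s,\boldsymbol\theta)$ is at least $-C(N+\sum_az_{0,a}^2+\|\boldsymbol G\|_{\rm op}^2)\boldsymbol I$, uniformly in $\boldsymbol u$. Taking $\log\int\exp$ preserves this bound, whose mean is $O(N)$. The limit is thus semiconvex, and remains locally so in the coordinates $(\mu,\rho)$. Finally, a semiconvex function has a subgradient at each point, and it must equal the gradient of any function touching from above. ∎

## III. The Order of RSB under Small Mismatch

### A. Main Results

The potential of the matched model is

$$
\Phi(t)\triangleq\alpha\Psi(t)+\tfrac12\big[t+\log(1-t)\big],\qquad
\Psi(t)\triangleq\sum_y\mathbb E\big[p_{y,t}(W_t)\log p_{y,t}(W_t)\big],
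$$

for $t\in[0,1)$. By [6, Theorem 1], the limit in Proposition 1 equals $\Phi^*\triangleq\max\Phi$ when $q=p$. The global maximizers of $\Phi$ are the *phases* of the matched model.

**Assumption 1.** The channel is not even, that is, $p(y|z)\not\equiv p(y|-z)$. The potential has exactly $n+1$ global maximizers $0<r_0<\dots<r_n<1$, and $\Phi''(r_j)<0$ for all $j$.

**Theorem 1.** *Fix $p$ and $\alpha$ satisfying Assumption 1.*

*(a) There is $\epsilon_0>0$ such that, whenever $d(p,q)\le\epsilon_0$, every equilibrium measure is supported on at most $n+1$ points.*

*(b) For each $K\in\{0,\dots,n\}$ there is a smooth, compactly supported $\dot q=(\dot q_y)$ with $\sum_y\dot q_y=0$ and the following property. For all small $\epsilon>0$, the model with $q=p+\epsilon\dot q$ has order exactly $K$, and*

$$
\lim_N\frac1N\mathbb E\log Z(\boldsymbol y)=\mathcal F_K,\qquad \mathcal F_K<\mathcal F_{K-1}\ \text{ if }K\ge1 .
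$$

*As $\epsilon\to0$, the atoms tend to $r_0,\dots,r_K$, and each of the upper $K$ atoms has mass $\epsilon+o(\epsilon)$. For each such $\epsilon$, the order remains exactly $K$ on a $d$-neighborhood of $q$.*

**Theorem 2.** *For every $n\ge0$ and every sufficiently large $\alpha$, depending on $n$, some channel with outputs in $\{-1,1\}$ satisfies Assumption 1 with this $n$.*

In Theorem 1(b), both the true model and $\alpha$ stay fixed while the mismatch tends to zero. We prove part (a) in this section, part (b) in Section IV, and Theorem 2 in Section V.

### B. The Matched Model

For a single atom, (3) reads

$$
\mathcal P(\boldsymbol b,\delta_\sigma)=\alpha\,\mathbb E\log(\mathsf T_{\rho-\sigma}q_y)(X_\sigma)+\frac12\Big[1-\rho+\log(\rho-\sigma)+\frac{\sigma-\mu^2}{\rho-\sigma}\Big], \tag{8}
$$

where $X_\sigma\sim\mathsf N(\mu z_0,\sigma-\mu^2)$ given $(y,z_0)$. Following an idea used for the spiked Wigner model in [16], we test each band with a single atom. Let

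$$
\mathcal R(\boldsymbol b)\triangleq\mathcal P\big(\boldsymbol b,\delta_{|\mu|\sqrt\rho}\big),\qquad \boldsymbol b_i\triangleq(r_i,1).
$$

**Lemma 3.** *Let $q=p$. Then*

$$
\mathcal R(\boldsymbol b)\le\Phi\big(|\mu|/\sqrt\rho\big)+\tfrac12(1-\rho+\log\rho). \tag{9}
$$

*Under Assumption 1, $\mathcal R$ equals $\Phi^*$ exactly at $\boldsymbol b_0,\dots,\boldsymbol b_n$. Near each of these points, $\mathcal R(\boldsymbol b)\le\Phi^*-c|\boldsymbol b-\boldsymbol b_i|^2$ with $c>0$. Moreover, $\mathcal F(\boldsymbol b_0)=\Phi^*$.*

*Proof.* Put $t=|\mu|/\sqrt\rho$ and $\sigma=t\rho$. The bracket in (8) equals $1-\rho+\log\rho+t+\log(1-t)$. The squared correlation of $X_\sigma$ and $z_0$ is $t$, so the conditional entropy of $y$ given $X_\sigma$ is $-\Psi(t)$. Gibbs' inequality gives (9), with equality at $\boldsymbol b_i$. Equality at $(-r_i,1)$ would make every $p_{y,r_i}$ even, and hence $p$ even. The quadratic bound follows from (9) and $\Phi''(r_i)<0$.

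For the last claim, $\Psi$ is strictly increasing, because $2\Psi'(t)=\sum_y\mathbb E[(p_{y,t}')^2/p_{y,t}]>0$. So if $\alpha$ is replaced by $\alpha'<\alpha$, every maximizer of the potential is at most $r_0$. By (9), Proposition 1 and [6], every maximizing band at $\alpha'$ has $\rho=1$ and $|\mu|\le r_0$. Let $\alpha'\uparrow\alpha$. A limit of these bands is a maximizing band at $\alpha$, and it can only be $\boldsymbol b_0$. ∎

**Lemma 4.** *Let $q=p$, and let $G_*$ be the function (5) of $(\boldsymbol b_i,\delta_{r_i})$. Then $G_*'>0$ on $[r_i^2,r_i)$, and $G_*-\Phi$ is constant on $[r_i,1)$. If $\mathcal F(\boldsymbol b_i)=\Phi^*$, then $\delta_{r_i}$ is the only minimizer of $\mathcal P(\boldsymbol b_i,\cdot)$.*

*Proof.* Write $r=r_i=\mu$, and let $f_*$ solve (2) for $\delta_r$. The pair $(X_r,z_0)$ has the law of $(W_r,W_1)$. For $t\ge r$ we have $f_*=\log p_{y,t}$, so $X$ continues as a Doob transform. Thus $(y,X_t)$ has the law of $(y,W_t)$ with $y\sim p(\cdot|W_1)$. By (4), $\mathbb Ef_*'^2=2\Psi'(t)$. Also $\int_{r^2}^t\lambda^{-2}=t/(1-t)$. Hence $G_*'=\Phi'$ on $[r,1)$.

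On $[r^2,r)$ we have $m=0$. There $\lambda$ is constant and $f_*''(t,X_t)$ is a martingale, so $G_*''\le\Phi''(r)<0$. Since $G_*'(r)=0$, we obtain $G_*'>0$ on this interval.

Now suppose $\mathcal F(\boldsymbol b_i)=\Phi^*$, so that $\delta_r$ is a minimizer. Let $\zeta$ be any minimizer, and put $t_0=\min\operatorname{supp}\zeta$. Lemma 2, applied to the shift $\theta\psi$, gives

$$
\mathbb E\big[\psi(y,z_0)\,(f'-f_*')(\mu^2,\mu z_0)\big]=0
$$

for every bounded $\psi$. Since $p>0$ and $\mu\neq0$,

$$
f'(\mu^2,\cdot)=f_*'(\mu^2,\cdot)\quad\text{for every }y. \tag{10}
$$

In particular $G'(\mu^2)=G_*'(\mu^2)>0$, so $t_0>\mu^2$ by Lemma 1.

We may therefore translate $\rho$ and $\zeta$ together by a small amount of either sign. The derivative of (3) along this translation is

$$
\tfrac12\big[\alpha\,\mathbb Ef''(\mu^2,\mu z_0)-1+1/\lambda(\mu^2)\big].
$$

By Lemma 2 it is the same for $\zeta$ and $\delta_r$. By (10), the two measures then have the same value of $\lambda(\mu^2)=1-\int t\,d\zeta$. So $\zeta$ has mean $r$.

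Suppose $t_0<r$. On $[\mu^2,t_0]$, both $f'$ and $f_*'$ solve the backward heat equation, so they agree there by (10) and the injectivity of $\mathsf T$. The two diffusions and the two functions $\lambda$ also agree there. Hence $G'(t_0)=G_*'(t_0)>0$, contradicting Lemma 1. Thus $t_0\ge r$. Since the mean is $r$, we conclude that $\zeta=\delta_r$. ∎

### C. At Most $n$ Steps

**Lemma 5.** *Suppose $\mathcal F(\boldsymbol b_i)=\Phi^*$ in the matched model. If $\boldsymbol b\to\boldsymbol b_i$ and $d(p,q)\to0$, then eventually every minimizer of $\mathcal P(\boldsymbol b,\cdot)$ has the form*

$$
\zeta=\Big(1-\sum_{j>i}w_j\Big)\delta_\sigma+\sum_{j>i}w_j\delta_{\tau_j},\qquad w_j\ge0, \tag{11}
$$

*with $\sigma\to r_i$, $\tau_j\to r_j$ and $w_j\to0$.*

*Proof.* By Lemma 4, the minimizers converge to $\delta_{r_i}$. Fix $t_1\in(r_n,1)$. Eventually $m\ge1/2$ on $[t_1,\rho]$, and then (4) gives $\int_{t_1}^\rho\mathbb Ef'^2\le8\|\log q\|_\infty$. Since $\lambda(t)\le\rho-t$,

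$$
G(t)-G(t_1)\le C+\tfrac12\log(\rho-t),\qquad t\ge t_1 .
$$

By Lemma 1, the supports therefore lie below a fixed $t_2\in(t_1,1)$.

It follows that $f(t_2,\cdot)=\log\mathsf T_{\rho-t_2}q_y$, which converges uniformly together with all its derivatives. Hence $G$ converges to $G_*$ in $C^2$ up to time $t_2$, after an affine identification of the intervals. By Lemma 4, the global maximizers of $G_*$ are $r_i,\dots,r_n$, and all are nondegenerate. So the maximizers of $G$ up to time $t_2$ approach these points, and $G$ is strictly concave near each of them. Lemma 1 gives (11). ∎

*Proof of Theorem 1(a).* As $d(p,q)\to0$, every limit of maximizing bands is a maximizing band of the matched model. By Lemma 3 it is some $\boldsymbol b_i$ with $\mathcal F(\boldsymbol b_i)=\Phi^*$. Apply Lemma 5. ∎

## IV. A Mismatch with Exactly K Steps

Let $\mathcal D$ be the space of smooth, compactly supported $\dot q$ with $\sum_y\dot q_y=0$. For directions $\dot q^0,\dots,\dot q^n\in\mathcal D$, to be chosen below, put

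$$
q_{\boldsymbol\theta}=p+\sum_{j=0}^n\theta_j\dot q^j,\qquad \boldsymbol\theta=(\theta_0,\boldsymbol\vartheta)\in\mathbb R\times\mathbb R^n .
$$

The parameters $\boldsymbol\vartheta$ will set the masses of the upper atoms. The parameter $\theta_0$ will place the maximizing band near $\boldsymbol b_0$.

Let $\Pi(\boldsymbol b,\sigma,\boldsymbol w,\boldsymbol\tau,\boldsymbol\theta)$ be the value of (3) at the measure (11) with $i=0$. By the recursion following (2), $\Pi$ extends smoothly to a full neighborhood of the *base point*

$$
\boldsymbol b=\boldsymbol b_0,\qquad\sigma=r_0,\qquad\boldsymbol w=\boldsymbol 0,\qquad\tau_j=r_j,\qquad\boldsymbol\theta=\boldsymbol 0 .
$$

### A. Choice of the Directions

For a coordinate $c\in\{\mu,\rho,\sigma,w_1,\dots,w_n\}$, let $\ell_c(\dot q)$ be the mixed derivative $\partial_c\partial_\theta\Pi$ at the base point, for the family $p+\theta\dot q$. This is a linear functional on $\mathcal D$.

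**Lemma 6.** *The functionals $\ell_{w_1},\dots,\ell_{w_n}$ are linearly independent modulo the span of $\ell_\mu,\ell_\rho,\ell_\sigma$.*

The proof is in Appendix B. We can therefore choose $\dot q^1,\dots,\dot q^n$ so that

$$
\ell_\mu(\dot q^j)=\ell_\rho(\dot q^j)=\ell_\sigma(\dot q^j)=0,\qquad \ell_{w_k}(\dot q^j)=-\delta_{jk}. \tag{12}
$$

Since $\mathcal D$ has infinite dimension, we can also choose $\dot q^0\ne0$ so that

$$
\ell_c(\dot q^0)=0\ \text{ for all }c,\qquad \nabla_{\boldsymbol b}\,\partial_{\theta_0}\mathcal R=\boldsymbol 0\ \text{ at }(\boldsymbol b_i,\boldsymbol\theta=\boldsymbol 0)\ \text{ for all }i. \tag{13}
$$

At $\boldsymbol b_i$, the first term of (8) is $\alpha\sum_y\mathbb E[p_{y,r_i}\log q_{y,r_i}]$, evaluated at $W_{r_i}$. Its first derivatives in $\boldsymbol\theta$ vanish at $\boldsymbol 0$, because $\sum_y\dot q_y^j=0$. Its second derivative in $\theta_0$ is $-\kappa_i$, where

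$$
\kappa_i\triangleq\alpha\,\mathbb EY_{r_i}^2,\qquad Y_t\triangleq\frac{\mathsf T_{1-t}\dot q^0_y(W_t)}{p_{y,t}(W_t)},\qquad y\sim p(\cdot|W_1).
$$

The process $Y$ is a martingale in the filtration generated by $y$ and $W$. If $\kappa_i=\kappa_0$ for some $i\ge1$, then $Y_{r_i}=Y_{r_0}$ almost surely. Given $y$, the pair $(W_{r_0},W_{r_i})$ has a positive density, so $Y_{r_i}$ would depend only on $y$. Each $\dot q^0_y$ would then be a multiple of $p_y$, and hence zero by compact support. Therefore

$$
\kappa_0<\kappa_i\qquad(i\ge1). \tag{14}
$$

### B. The Quadratic Model

We first eliminate $\sigma$. From (8), with $f=\log\mathsf T_{\rho-\sigma}p_y$,

$$
2\,\partial_\sigma\mathcal P(\boldsymbol b,\delta_\sigma)=\frac{\sigma-\mu^2}{(\rho-\sigma)^2}-\alpha\,\mathbb Ef'^2,\qquad
\frac{d}{d\sigma}\mathbb Ef'^2=\mathbb E\big[f''^2-2f'^2f''\big].
$$

At the base point we have $\alpha\mathbb Ef'^2=r_0/(1-r_0)$. Also $f''\ge-1/(1-r_0)$, since $f+z^2/(2(1-r_0))$ is convex. Thus $\partial_\sigma\Pi=0$ there, and

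$$
\partial_\sigma^2\Pi=-\Phi''(r_0)+\frac{r_0}{(1-r_0)^2}+\alpha\,\mathbb E[f'^2f'']\ \ge\ -\Phi''(r_0)>0 .
$$

By the implicit function theorem, the local minimum of $\Pi$ over $\sigma$ is a smooth function $\tilde\Pi(\boldsymbol b,\boldsymbol w,\boldsymbol\tau,\boldsymbol\theta)$. By Lemmas 3 and 5, near $(\boldsymbol b_0,\boldsymbol 0)$,

$$
\mathcal F(\boldsymbol b,\boldsymbol\theta)=\min_{\boldsymbol w\ge\boldsymbol 0,\ \boldsymbol\tau}\tilde\Pi(\boldsymbol b,\boldsymbol w,\boldsymbol\tau,\boldsymbol\theta), \tag{15}
$$

where $(\boldsymbol w,\boldsymbol\tau)$ ranges over a small fixed neighborhood of its base value. When $w_j=0$ we may take $\tau_j=r_j$.

Write $\boldsymbol e=\boldsymbol b-\boldsymbol b_0$, and expand in $(\boldsymbol e,\boldsymbol w,\boldsymbol\theta)$ at fixed $\boldsymbol\tau$. By (6), (12), (13) and Lemmas 3 and 4, as all variables tend to the base point,

$$
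\tilde\Pi=\Phi^*+\sum_jw_j\big[\Phi^*-\Phi(\tau_j)\big]+\mathcal Q(\boldsymbol e,\boldsymbol w,\boldsymbol\theta)+o\big(|\boldsymbol e|^2+|\boldsymbol w|^2+|\boldsymbol\theta|^2\big), \tag{16}
$$

where

$$
\mathcal Q=-\tfrac12\boldsymbol e^{\mathsf T}\boldsymbol A\boldsymbol e+\boldsymbol e^{\mathsf T}\boldsymbol B\boldsymbol w+\tfrac12\boldsymbol w^{\mathsf T}\boldsymbol C\boldsymbol w-\boldsymbol\vartheta^{\mathsf T}\boldsymbol w+\tfrac12\boldsymbol\theta^{\mathsf T}\boldsymbol D\boldsymbol\theta .
$$

The expansion may be differentiated once in $(\boldsymbol e,\boldsymbol w,\boldsymbol\theta)$. We have $D_{00}=-\kappa_0$. Also $\boldsymbol A\succ0$, because $\tilde\Pi\le\mathcal R$ when $\boldsymbol w=\boldsymbol 0$.

The main point is the sign of $\boldsymbol C$. Minimality at the base point controls $\boldsymbol w^{\mathsf T}\boldsymbol C\boldsymbol w$ only for $\boldsymbol w\ge\boldsymbol 0$. That alone would allow different levels to exclude one another.

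**Lemma 7.** *Locally uniformly in $(\boldsymbol e,\boldsymbol\theta)$,*

$$
\epsilon^{-2}\big[\mathcal F(\boldsymbol b_0+\epsilon\boldsymbol e,\epsilon\boldsymbol\theta)-\Phi^*\big]\longrightarrow\min_{\boldsymbol w\ge\boldsymbol 0}\mathcal Q(\boldsymbol e,\boldsymbol w,\boldsymbol\theta). \tag{17}
$$

*The minimizing masses divided by $\epsilon$ are bounded, and their limit points minimize $\mathcal Q$. Moreover, $\boldsymbol C\succ0$.*

*Proof.* The function $\mathcal F(\boldsymbol b,\boldsymbol\theta)$ is semiconcave by (15) and semiconvex by Lemma 2. Its gradient is therefore Lipschitz near the base point, where it vanishes. At any minimizer in (15),

$$
\nabla_{\boldsymbol\vartheta}\mathcal F=\nabla_{\boldsymbol\vartheta}\tilde\Pi=-\boldsymbol w+o(|\boldsymbol w|)+O(|\boldsymbol e|+|\boldsymbol\theta|).
$$

Hence $|\boldsymbol w|=O(|\boldsymbol e|+|\boldsymbol\theta|)$. The sum in (16) is nonnegative, and it vanishes for $\tau_j=r_j$. This proves (17) and the statement about limit points.

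Let $h(\boldsymbol w)=\frac12\boldsymbol w^{\mathsf T}\boldsymbol C\boldsymbol w$ on the nonnegative orthant and $+\infty$ elsewhere, and let $h^*$ be its convex conjugate. For $\boldsymbol e=\boldsymbol 0$ and $\theta_0=0$, the limit in (17) is $-h^*(\boldsymbol\vartheta)$ plus a quadratic. So $h^*$ is finite and its defining supremum is attained. The rescaling in (17) preserves the semiconvexity constant. Hence the convex function $h^*$ has a Lipschitz gradient, and $h^{**}$ is strongly convex.

Take $\boldsymbol w$ in the open orthant and $\boldsymbol\vartheta\in\partial h^{**}(\boldsymbol w)$. Then $\nabla h^*(\boldsymbol\vartheta)=\boldsymbol w$. Any point attaining the supremum in $h^*(\boldsymbol\vartheta)$ is a subgradient of $h^*$, so it equals $\boldsymbol w$. Thus

$$
h(\boldsymbol w)=\boldsymbol\vartheta^{\mathsf T}\boldsymbol w-h^*(\boldsymbol\vartheta)=h^{**}(\boldsymbol w).
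$$

The quadratic $h$ is therefore strongly convex on an open set, so $\boldsymbol C\succ0$. ∎

### C. Proof of Theorem 1(b)

Let $\bar{\boldsymbol w}$ have its first $K$ entries equal to $1$ and the others equal to $0$. Define

$$
\bar{\boldsymbol e}=\boldsymbol A^{-1}\boldsymbol B\bar{\boldsymbol w},\qquad
\bar{\boldsymbol\vartheta}=\boldsymbol B^{\mathsf T}\bar{\boldsymbol e}+\boldsymbol C\bar{\boldsymbol w}-(\boldsymbol 1-\bar{\boldsymbol w}),\qquad
\bar{\boldsymbol\theta}=(\Lambda,\bar{\boldsymbol\vartheta}),
$$

and take $q=q_{\epsilon\bar{\boldsymbol\theta}}$. At $(\bar{\boldsymbol e},\bar{\boldsymbol w},\bar{\boldsymbol\theta})$ we have

$$
\nabla_{\boldsymbol e}\mathcal Q=\boldsymbol 0,\qquad\nabla_{\boldsymbol w}\mathcal Q=\boldsymbol 1-\bar{\boldsymbol w}. \tag{18}
$$

Since $\mathcal Q$ is strictly concave in $\boldsymbol e$ and strictly convex in $\boldsymbol w$, the pair $(\bar{\boldsymbol e},\bar{\boldsymbol w})$ is its unique saddle point under the constraint $\boldsymbol w\ge\boldsymbol 0$. This holds for every $\Lambda$.

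*Step 1: locating the maximizing band.* Near $\boldsymbol b_0$, taking $\boldsymbol w=\boldsymbol 0$ in (16) gives $\mathcal F(\boldsymbol b)\le\Phi^*-c|\boldsymbol b-\boldsymbol b_0|^2+O(\epsilon^2)$. Also $\mathcal F(\boldsymbol b_0)\ge\Phi^*-O(\epsilon^2)$. So the best bands in a small fixed ball around $\boldsymbol b_0$ lie within $O(\epsilon)$ of its center. By Lemma 7, they equal $\boldsymbol b_0+\epsilon\bar{\boldsymbol e}+o(\epsilon)$, and their value is

$$
\Phi^*+\epsilon^2\big[-\tfrac12\kappa_0\Lambda^2+O(1+\Lambda)\big]+o(\epsilon^2).
$$

Near $\boldsymbol b_i$ with $i\ge1$, Lemma 3, (13) and Taylor's formula give

$$
\mathcal R(\boldsymbol b)\le\Phi^*+\epsilon^2\big[-\tfrac12\kappa_i\Lambda^2+O(1+\Lambda)\big]+o(\epsilon^2).
$$

The constants in $O(1+\Lambda)$ do not depend on $\Lambda$. Outside these neighborhoods, $\mathcal R\le\Phi^*-c+O(\epsilon)$. Fix $\Lambda$ large. By (14), for small $\epsilon$ we have $\mathcal R<\mathcal F$ outside the ball around $\boldsymbol b_0$. All maximizing bands lie in that ball.

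*Step 2: counting the atoms.* By Lemma 7, every equilibrium has masses $\boldsymbol w=\epsilon\bar{\boldsymbol w}+o(\epsilon)$. Thus $w_1,\dots,w_K>0$. For $j>K$, (16) and (18) give

$$
\partial_{w_j}\tilde\Pi\ge\Phi^*-\Phi(\tau_j)+\epsilon/2>0, \tag{19}
$$

for all $\tau_j$ in a small fixed interval around $r_j$. Hence $w_j=0$, and the order is exactly $K$.

*Step 3: comparing the formulas.* At a maximizing band, the minimum over measures with at most $K$ atoms is attained. By Step 2 it exceeds $\mathcal F$. So $\mathcal F_{K-1}>\mathcal F$ when $K\ge1$.

Now fix the values $(\boldsymbol w,\boldsymbol\tau)$ of one equilibrium. The function $\boldsymbol b\mapsto\tilde\Pi$ is concave on the ball, since its Hessian is close to $-\boldsymbol A$. Both this function and the constant $\mathcal F$ touch $\mathcal F(\cdot)$ from above at the equilibrium band. By Lemma 2 its gradient vanishes there, so it is at most $\mathcal F$ on the ball. Its values come from measures with $K+1$ atoms. Outside the ball, $\mathcal R<\mathcal F$. Therefore $\mathcal F_K=\mathcal F$, and Proposition 1 identifies this with the limiting free energy.

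*Step 4: stability.* Fix $\epsilon$, and let $\tilde q\to q$. Equilibria of $\tilde q$ have the form (11) and accumulate at equilibria of $q$. So their first $K$ upper masses stay positive. By (6) and (19), at each equilibrium of $q$ the function $G$ is strictly below its maximum near $r_j$ for $j>K$. This persists, because $G$ converges as in the proof of Lemma 5. By Lemma 1 no further atom appears. ∎

## V. One-Bit Channels with Many Phases

We now prove Theorem 2. Fix $0<\varrho_0<\dots<\varrho_n<1$, and put $\Omega(t)=\prod_j(t-\varrho_j)^2$. For $1\le j\le n$, let $L_j$ be the Lagrange polynomial with $L_j(\varrho_i)=\delta_{ij}$ for $0\le i\le n$. For $\boldsymbol c\in[-\eta,\eta]^n$ and $J\ge2n+2$, define

$$
\chi_{\boldsymbol c}=-\kappa\Omega+\sum_{j=1}^nc_jL_j,\qquad
\xi_{\boldsymbol c}(t)=\sum_{k=2}^J\frac{t^k}{2k}+\chi_{\boldsymbol c}(t)-\chi_{\boldsymbol c}(0)=\sum_{k=1}^J\xi_kt^k .
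$$

Choose disjoint closed intervals $I_j\subset(0,1)$ around the $\varrho_j$ on which $\Omega''>0$. Take $\kappa$ small and then $\eta$ small, both independently of $J$, so that the following hold:

- All $\xi_k$ are positive. For $k=1$ this uses $\Omega'(0)<0$.
- $\chi_{\boldsymbol c}''<0$ on every $I_j$.
- $\max_{I_j}\chi_{\boldsymbol c}=c_j+O(\eta^2)$ is within $\eta/4$ of $c_j$, where $c_0=0$.
- $\chi_{\boldsymbol c}\le-3\eta$ on $[0,1]$ outside the interiors of the $I_j$.

Let $\mathrm{He}_k$ be the orthonormal Hermite polynomials. Let $\psi_{\boldsymbol c}$ be $\sum_k\sqrt{2\xi_k}\,\mathrm{He}_k$ multiplied by a smooth, compactly supported cutoff with values in $[0,1]$, equal to $1$ on $[-T,T]$. For large $\alpha$,

$$
p_{\boldsymbol c}(y|z)=\frac12\Big(1+\frac{y\,\psi_{\boldsymbol c}(z)}{\sqrt\alpha}\Big),\qquad y\in\{-1,1\},
$$

is a channel. Expanding the binary entropy shows that, as $\alpha\to\infty$,

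$$
\alpha\big(\Psi(t)+\log2\big)\to\tfrac12\,\mathbb E\big[(\mathsf T_{1-t}\psi_{\boldsymbol c})(W_t)^2\big]=\tfrac12\sum_k\hat\psi_k^2\,t^k,
$$

where the $\hat\psi_k$ are the Hermite coefficients of $\psi_{\boldsymbol c}$. As $T\to\infty$, the right side tends to $\xi_{\boldsymbol c}$. Both limits hold uniformly on $[0,1]$ and in $C^2(\bigcup_jI_j)$, uniformly in $\boldsymbol c$. Since $\frac12[t+\log(1-t)]=-\sum_{k\ge2}t^k/(2k)$, the potential is

$$
\Phi_{\boldsymbol c}(t)=\text{const}+\chi_{\boldsymbol c}(t)-\sum_{k>J}\frac{t^k}{2k}+\text{error}.
$$

The subtracted tail is nonnegative and tends to zero in $C^2(\bigcup_jI_j)$ as $J\to\infty$.

Take $J$, then $T$, then $\alpha$ large. Then $\Phi_{\boldsymbol c}$ has one interior nondegenerate maximum in each $I_j$, and is lower outside these intervals. The continuous functions

$$
\Delta_j(\boldsymbol c)=\max_{I_j}\Phi_{\boldsymbol c}-\max_{I_0}\Phi_{\boldsymbol c}
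$$

satisfy $|\Delta_j(\boldsymbol c)-c_j|\le\eta$. Brouwer's theorem, applied to $\boldsymbol c\mapsto\boldsymbol c-\boldsymbol\Delta(\boldsymbol c)$, gives a point with $\boldsymbol\Delta(\boldsymbol c)=\boldsymbol 0$. There all $n+1$ maxima are global. The channel is not even, because $\hat\psi_1\ne0$ for large $T$. ∎

## VI. Conclusion

For a Gaussian prior and an i.i.d. Gaussian matrix, and under Assumption 1, the questions of [1] have a simple answer near the matched model. With one phase, a positive level of mismatch is needed to break replica symmetry. With $n+1\ge2$ phases, an arbitrarily small level suffices, $n$ steps are always enough, and every order up to $n$ occurs. The number $n$ is read from the scalar function $\Phi$, and it can be arbitrarily large. The hierarchy of ansatzes behind KVASP therefore does not terminate at any finite $K$.

The order here is that of the variational problem for the free energy, as in the question of [1]. We make no claim about the iterates of KVASP or the overlap law of the unperturbed posterior. Discrete priors, correlated matrices, and degenerate or zero maximizers of $\Phi$ are not covered.

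## Appendix A. Derivation of the Free Energy

Let $U,U_1,U_2,\dots$ be i.i.d. random functions with deterministic bounds on their derivatives of every order, including order zero. Let the $\boldsymbol g_a$ be independent standard Gaussian vectors in $\mathbb R^N$, and let $d\boldsymbol u$ be the uniform probability on the unit sphere. For $\zeta$ on $[0,1]$, solve (2) on $[0,1]$ with $f(1,\cdot)=U$, and put

$$
V(\zeta)=\mathbb Ef(0,0),\qquad S(\zeta)=\frac12\int_0^1\Big(\frac1{\lambda(t)}-\frac1{1-t}\Big)dt .
$$

We prove that

$$
\lim_N\frac1N\mathbb E\log\int e^{\sum_{a\le M}U_a(\boldsymbol g_a^{\mathsf T}\boldsymbol u)}d\boldsymbol u=\min_\zeta\big[\alpha V(\zeta)+S(\zeta)\big]. \tag{20}
$$

The upper bound follows Mourrat's contact-point method [18]; see also [10], [11]. The lower bound follows the scheme of Aizenman, Sims and Starr [19]. We may take $M$ Poisson with mean $\alpha N$, which changes the expected logarithm by $o(N)$.

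### 1) Standard inputs

We use the following facts from [17, Chapters 1–3]. Let $\langle\cdot\rangle$ denote averages over independent samples $\boldsymbol u^l$ from a random measure on the sphere, and put $R_{ll'}=(\boldsymbol u^l)^{\mathsf T}\boldsymbol u^{l'}$. The Ghirlanda–Guerra (GG) identities hold asymptotically if

$$
k\,\mathbb E\langle\psi R_{1,k+1}^\nu\rangle-\mathbb E\langle\psi\rangle\,\mathbb E\langle R_{12}^\nu\rangle-\sum_{l=2}^k\mathbb E\langle\psi R_{1l}^\nu\rangle\to0
$$

for all $k\ge2$, $\nu\ge1$, and bounded continuous functions $\psi$ of the overlaps of $k$ samples.

Suppose they hold, and the law of $R_{12}$ tends to $\zeta_\infty$. Then $\zeta_\infty$ is carried by $[0,1]$. By ultrametricity, the limiting overlap array is a limit of arrays generated by Ruelle cascades. The cascade recursion then gives, for $j$ new independent rows,

$$
\mathbb E\log\big\langle e^{\sum_{a\le j}U_a(\boldsymbol g_a^{\mathsf T}\boldsymbol u)}\big\rangle\to jV(\zeta_\infty). \tag{21}
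$$

By uniform integrability, this also holds for $U=\log\varphi_\eta$.

To obtain the GG identities, add to the exponent the perturbation $s_N\sum_{\nu\ge1}2^{-\nu}v_\nu\mathsf h_\nu(\boldsymbol u)$. Here $s_N=N^{2/5}$, $v_\nu\in[1,2]$, and the $\mathsf h_\nu$ are independent centered Gaussian fields with covariances $R^\nu$. This changes the expected logarithm by $O(s_N^2)=o(N)$. Gaussian integration by parts yields the identities as soon as

$$
\mathbb E\big\langle\big|\mathsf h_\nu-\mathbb E\langle\mathsf h_\nu\rangle\big|\big\rangle=o(s_N)\quad\text{for each }\nu. \tag{22}
$$

If the log-partition function has fluctuations $O(\sqrt N)$, the identities also hold on average over independent uniform $v_\nu$ [17, Theorem 3.2]. For our bounded rows, the fluctuation bound follows from the Efron–Stein and Gaussian Poincaré inequalities.

### 2) Lower bound

Let $L_N$ be the expected logarithm in (20), with the perturbation included. Let $L_N^-$ and $\langle\cdot\rangle$ refer to dimension $N$ with a Poisson number of rows of mean $\alpha(N-1)$. Then $L_N-L_N^-$ is the left side of (21), with $j$ Poisson of mean $\alpha$.

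We lower the dimension by imposing a linear constraint. Let $\boldsymbol n$ be an independent uniform unit vector. Under $d\boldsymbol u$, the density of $\sqrt N\boldsymbol n^{\mathsf T}\boldsymbol u$ tends to $\varphi_1$ uniformly on $[-1,1]$. On the slice where this variable equals $x$, we see the model in dimension $N-1$, with each overlap $R$ replaced by $(1-x^2/N)R+x^2/N$. By Gaussian interpolation, its expected log-partition function is at least $L_{N-1}-Cx^2-o(1)$. Integrate over $|x|\le1$ with weight $\varphi_\eta(x)$ and apply Jensen's inequality. For small $\eta>0$,

$$
L_N^-+\mathbb E\log\big\langle\sqrt{2\pi}\,\varphi_\eta(\sqrt N\boldsymbol n^{\mathsf T}\boldsymbol u)\big\rangle\ge L_{N-1}-C\eta-o(1). \tag{23}
$$

In the limit, $\sqrt N\boldsymbol n$ may be replaced by a standard Gaussian vector. For the terminal datum $\log(\sqrt{2\pi}\varphi_\eta)$, the solution of (2) is

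$$
-\frac{z^2}{2(\eta+\lambda(t))}-\frac12\log\eta-\frac12\int_t^1\frac{ds}{\eta+\lambda(s)} .
$$

So along any subsequence where (21) applies, the expectation in (23) tends to $-S_\eta(\zeta_\infty)-\frac12\log(1+\eta)$, where

$$
S_\eta(\zeta)=\frac12\int_0^1\Big(\frac1{\eta+\lambda(t)}-\frac1{\eta+1-t}\Big)dt .
$$

These lower bounds on $L_N-L_{N-1}$ are bounded uniformly in $\boldsymbol v$. Averaging over $\boldsymbol v$ therefore gives

$$
\liminf_N\ \mathbb E_{\boldsymbol v}(L_N-L_{N-1})\ge\min_\zeta(\alpha V+S_\eta)-C\eta .
$$

The functions $S_\eta$ are continuous on a compact space and increase to $S$ as $\eta\downarrow0$, so the minima converge. Summing over $N$ proves the lower bound.

### 3) Upper bound

Rounding $\zeta$ down to a fine grid does not increase $S$ and changes $V$ little. So it suffices to consider $\zeta$ with atoms $0\le t_0<\dots<t_k<1$. Write their masses as $m_{j+1}-m_j$, with $0=m_0<\dots<m_{k+1}=1$.

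Let $(\omega_\gamma)_{\gamma\in\mathbb N^k}$ be the Ruelle cascade with parameters $m_1,\dots,m_k$. For $0\le h_0\le\dots\le h_k$, let $\boldsymbol Y_\gamma$ be centered Gaussian vectors with covariance $Nh_{\gamma\wedge\gamma'}\boldsymbol I$. Define

$$
F_N(\alpha',\boldsymbol h,\boldsymbol v)=\frac1N\mathbb E\log\sum_\gamma\omega_\gamma\int\exp\Big[\sum_{a\le M'}U_a(\boldsymbol g_a^{\mathsf T}\boldsymbol u)+\boldsymbol Y_\gamma^{\mathsf T}\boldsymbol u-\frac{Nh_k}2+\text{perturbation}\Big]d\boldsymbol u,
$$

where $M'$ is Poisson with mean $\alpha'N$. Put $(\boldsymbol h,\boldsymbol t)=\sum_j(m_{j+1}-m_j)h_jt_j$.

*Initial condition.* Uniformly for bounded $\boldsymbol h$,

$$
F_N(0,\boldsymbol h,\boldsymbol v)\le S(\zeta)-\tfrac12(\boldsymbol h,\boldsymbol t)+o(1). \tag{24}
$$

This is the usual spherical computation [20]. Set $\lambda_j=\lambda(t_j)$, $c_0=1/\lambda_0\ge1$ and $c_j=c_{j-1}+m_j(h_j-h_{j-1})$. Spherical averages of $e^{\boldsymbol Y^{\mathsf T}\boldsymbol u}$ increase with the radius. Comparing with $\mathsf N(\boldsymbol 0,\boldsymbol I/(Nc_k))$, and applying the cascade recursion, we get

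$$
2F_N\le c_k-1-\log c_k-h_k+\frac{h_0}{c_0}+\sum_{j=1}^k\frac1{m_j}\log\frac{c_j}{c_{j-1}}+o(1).
$$

Also,

$$
2S(\zeta)=\frac{t_0}{\lambda_0}+\sum_{j=1}^k\frac1{m_j}\log\frac{\lambda_{j-1}}{\lambda_j}+\log\lambda_k .
$$

Summation by parts now gives (24):

$$
2F_N-2S(\zeta)+(\boldsymbol h,\boldsymbol t)\le\sum_{j=1}^k\Big(\frac1{m_j}-\frac1{m_{j+1}}\Big)\big[\log(c_j\lambda_j)-c_j\lambda_j+1\big]+o(1)\le o(1).
$$

*Contact point.* Fix $\delta>0$. Over $\alpha'\in[0,\alpha]$, $h_k\le T$ and $\boldsymbol v\in[1,2]^{\mathbb N}$, maximize

$$
\Xi=F_N+\tfrac12(\boldsymbol h,\boldsymbol t)-\alpha'\big[V(\zeta)+\delta\big]-\sum_\nu2^{-\nu}(v_\nu-\tfrac32)^2 .
$$

Applying (24) with all $t_j$ slightly increased shows that $\Xi\le C-cT+o(1)$ on the face $h_k=T$. For a large fixed $T$, the maximizer is thus off this face. Since $|\partial_{v_\nu}F_N|\le C4^{-\nu}s_N^2/N$, it also has $v_\nu\to3/2$.

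At the maximizer, let $\mathcal L(x)$ be the random log-partition function with $v_\nu$ replaced by $v_\nu+x$. It is convex in $x$. Its fluctuations are $O(\sqrt N)$: given the rows, the perturbation and the root field, its variance is bounded by the invariance of the cascade, and its conditional mean obeys the concentration inequalities above. Maximality gives

$$
\mathbb E\big[\mathcal L(x)-\mathcal L(0)-x\mathcal L'(0)\big]\le Nx^2,\qquad|x|\le\tfrac14 .
$$

Hence $\mathbb E\mathcal L''(0)\le2N$. Convexity, with $x=\pm N^{-1/4}$, gives $\mathbb E|\mathcal L'(0)-\mathbb E\mathcal L'(0)|=O(N^{3/4})$. Now $\mathcal L'(0)$ and $\mathcal L''(0)$ are the Gibbs mean and variance of $s_N2^{-\nu}\mathsf h_\nu$, and $N^{3/4}=o(s_N^2)$. So (22) holds.

Suppose the maximizer has $\alpha'>0$ along a subsequence, on which the overlap law tends to $\zeta_\infty$. Then $\partial_{\alpha'}\Xi\ge0$, and (21) gives

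$$
V(\zeta_\infty)\ge V(\zeta)+\delta . \tag{25}
$$

Let $Q$ and $Q_\infty$ be the quantile functions of $\zeta$ and $\zeta_\infty$. Increasing $h_l,\dots,h_k$ together cannot increase $\Xi$. By Gaussian integration by parts,

$$
\int_{m_l}^1Q\le\mathbb E\big\langle R_{12}\,\mathbb 1\{\gamma^1\wedge\gamma^2\ge l\}\big\rangle .
$$

The event on the right has probability $1-m_l$, by the invariance of the cascade. Therefore $\int_s^1Q\le\int_s^1Q_\infty$ at every $s=m_l$. Between these points the left side is affine and the right side is concave, so the inequality holds for all $s$.

For step quantile functions on a common grid, the derivative of $V$ in an atom $t_j$ is $-\frac12(m_{j+1}-m_j)\mathbb Ef'(t_j,X_{t_j})^2$. By (4), these expectations are nonnegative and nondecreasing in $j$. Summation by parts along the segment joining two such functions shows that $V$ decreases when all the tail integrals increase. Approximating $Q_\infty$ by its averages on finer grids gives $V(\zeta_\infty)\le V(\zeta)$, contradicting (25).

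Hence the maximizer eventually has $\alpha'=0$, and (24) gives $\max\Xi\le S(\zeta)+o(1)$. Evaluating $\Xi$ at $\alpha'=\alpha$, $\boldsymbol h=\boldsymbol 0$, $v_\nu=3/2$, and letting $\delta\downarrow0$, completes the proof of (20).

### 4) Proof of Proposition 1

Since $\|\boldsymbol x_0\|^2/N\to1$, rescaling $\boldsymbol x_0$ to norm $\sqrt N$ changes only $o(N)$ outputs in expectation, under a suitable coupling. This changes $\mathbb E\log Z$ by $o(N)$.

Write $\boldsymbol x=\mu\boldsymbol x_0+\sqrt Ns\,\boldsymbol u$, where $\boldsymbol u$ is a unit vector orthogonal to $\boldsymbol x_0$. The prior density of $(\mu,s)$ is

$$
\exp\Big\{N\Big[\tfrac12(1-\mu^2-s^2)+\log s+o(1)\Big]\Big\}.
$$

The integral over $\boldsymbol u$ is the one in (7), and the $\boldsymbol g_a$ are independent of $(\boldsymbol y,\boldsymbol z_0)$. So (20) applies with $U_a(z)=\log q(y_a|\mu z_{0,a}+sz)$. The change of variables $t\mapsto\mu^2+s^2t$ identifies the sum of the two contributions with $\mathcal F(\mu,\mu^2+s^2)$.

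The normalized logarithm of the integral over $\boldsymbol u$ is bounded and concentrates. With high probability it is Lipschitz in $(\mu,s)$, with a constant independent of $N$. Laplace's method finishes the proof. ∎

## Appendix B. Independence of the Levels

We prove Lemma 6. For $s\in(0,1)$, let $\mathcal M_s$ be the space of functionals on $\mathcal D$ of the form

$$
\dot q\mapsto\sum_y\int\dot q_y\,\mathsf T_{1-s}k_y\,dz,\qquad k_y\in L^1 .
$$

These spaces increase with $s$.

At $\boldsymbol w=\boldsymbol 0$ and $\theta=0$, (8) gives $\partial_\theta\Pi=\alpha\sum_y\int\dot q_y\,\mathsf T_{\rho-\sigma}k_y$. Here $k_y$ is the joint density of $(y,X_\sigma)$ divided by $\mathsf T_{\rho-\sigma}p_y$, and it depends smoothly on $(\mu,\rho,\sigma)$ in $L^1$. For $s>r_0$ we can factor out the fixed operator $\mathsf T_{1-s}$ before differentiating. Thus $\ell_\mu,\ell_\rho,\ell_\sigma\in\mathcal M_s$ for every $s>r_0$.

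Next, keep all variables except $\theta$ at the base point. By (4) and (6), up to a term independent of $\theta$,

$$
\partial_{w_j}\Pi=-\alpha\,\mathbb E\big[f(r_j,X_{r_j})-f(r_0,X_{r_0})\big]
=-\alpha\sum_y\mathbb E\Big[p_{y,r_0}\frac{q_{y,r_j}}{q_{y,r_0}}\log\frac{q_{y,r_j}}{q_{y,r_0}}\Big],
$$

where a function with time index $t$ is evaluated at $W_t$. Differentiating in $\theta$ gives

$$
\ell_{w_j}(\dot q)=-\alpha\sum_y\int\dot q_y\,\mathsf T_{1-r_j}\big(\varphi_{r_j}\log p_{y,r_j}\big)\,dz+\text{an element of }\mathcal M_{r_0}.
$$

Suppose there is a nontrivial linear relation, and let $j$ be the largest index for which $\ell_{w_j}$ has a nonzero coefficient. Pick $s\in(r_{j-1},r_j)$. Then the functional displayed above belongs to $\mathcal M_s$. Test it on directions with $\dot q_y=-\dot q_{y'}$ and all other components zero, and cancel $\mathsf T_{1-r_j}$. For every pair $y,y'$, this gives $k\in L^1$ with

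$$
\varphi_{r_j}\log\frac{p_{y,r_j}}{p_{y',r_j}}=\mathsf T_{r_j-s}k .
$$

The right side extends to an entire function. Hence so does $\mathcal E=\log(p_{y,r_j}/p_{y',r_j})$.

Each $p_{y,r_j}$ is itself entire, with modulus at most $\exp[(\operatorname{Im}z)^2/(2(1-r_j))]$. Thus $e^{\mathcal E}$ is an entire quotient of functions of order at most two, and so has order at most two. It has no zeros, so by Hadamard's factorization theorem $\mathcal E$ is a polynomial. Being bounded on the real line, $\mathcal E$ is constant.

By the injectivity of $\mathsf T$, every ratio $p_y/p_{y'}$ is then constant. So $p(y|z)$ does not depend on $z$, contrary to Assumption 1. ∎
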